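# Approximating Query Counts over a DL-Lite Knowledge Base: A Classification of Connected Query Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The certain count of a conjunctive query over a knowledge base is the least number of matches that the query has in a model. We determine, for every connected query shape, how well this number can be approximated in the worst case, when the *DL-Lite* TBox and the boolean query are fixed and the data has $n$ individuals. A rewriting into first-order logic with counting always achieves ratio $O(n)$. It achieves a constant ratio if the query is rooted, acyclic or non-bipartite. For every other connected shape, there are a query and a TBox with role inclusions for which approximation within $n^{1-\varepsilon}$ is NP-hard. Without role inclusions, the same dichotomy holds with a different boundary, which we also determine. For path queries over $\textit{DL-Lite}_{pos}$, no ratio independent of the query and TBox is achievable in polynomial time unless P = NP. In particular, the polynomial upper bound stated by Calvanese et al. (IJCAI 2020) for connected linear queries is false unless P = NP.

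## 1 Introduction

A Knowledge Base (KB) can imply the existence of objects that it does not name, so the number of answers to a query varies between its models. Under the *count semantics* of Kostylev and Reutter [2015], one reports the least number that occurs. We call it the *certain count*.

For a small example, take the facts $\mathsf{Author}(\mathsf{ann})$, $\mathsf{Author}(\mathsf{bo})$ and $\mathsf{Book}(\mathsf{atlas})$. Suppose that every author wrote something, and that every book was written by someone. Meeting each of these three requirements with a new object gives three matches for $\mathsf{wrote}(x,y)$. The certain count is two, because Ann may have written the atlas. The naive count is wrong, but only by a bounded factor, since one fact can meet at most two requirements.

Calvanese, Corman, Lanti and Razniewski [2020a] studied how the shape of a Conjunctive Query (CQ) affects the data complexity of the certain count. They give two positive results for connected queries. *Rooted* queries can be rewritten into first-order logic with counting, provided that the TBox has no role inclusions. *Linear* queries, meaning paths and cycles, are stated to be tractable for an extension of $\textit{DL-Lite}_{pos}$. We ask how far these results can be extended, even if approximate answers are accepted.

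The rewriting approach extends in approximate form to all connected queries, and to TBoxes with role inclusions, disjointness and number restrictions. Its ratio is at most linear in the number $n$ of individuals. For each connected shape, we show that either the ratio is constant for every fixed query and TBox, or some query of that shape is NP-hard to approximate within $n^{1-\varepsilon}$ over some TBox. We identify the shapes on each side, both with and without role inclusions (Theorem 1).

The tractability statement for linear queries fails unless P = NP. Over a $\textit{DL-Lite}_{pos}$ TBox with five axioms, the certain count of a hexagon can be made equal to the chromatic number of any given graph. Moreover, for every constant $\rho$, some path query over some $\textit{DL-Lite}_{pos}$ TBox is NP-hard to approximate within $\rho$.

## 2 Preliminaries and Problem Specification

**KBs, DLs, Models.** A *role* is a role name $P$ or its inverse $P^-$. A *basic concept* is a concept name or an expression $\exists R$ with $R$ a role. A KB $\mathcal K=\langle\mathcal T,\mathcal A\rangle$ consists of a TBox $\mathcal T$ and an ABox $\mathcal A$, which is a finite set of facts about *individuals*.

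In $\textit{DL-Lite}_{pos}$, axioms are inclusions $B\sqsubseteq B'$ between basic concepts. Extensions are named as in [Calvanese et al., 2020a]:

- the subscript *core* adds axioms $B\sqsubseteq\neg B'$;
- the superscript $\mathcal N^-$ adds axioms $B\sqsubseteq{\geq_m}R$;
- the superscript $\mathcal H$ adds role inclusions $R\sqsubseteq R'$;
- the superscript $\mathcal H^-$ adds role inclusions, provided that no role $R$ in an axiom $B\sqsubseteq\exists R$ or $B\sqsubseteq{\geq_m}R$ has a super-role other than itself.

We regard $R\sqsubseteq R'$ and $R^-\sqsubseteq R'^-$ as the same axiom. Individuals are interpreted as themselves, and KBs are assumed to be satisfiable.

**CQs, Certain Counts.** Queries are boolean CQs in which every atom contains a variable. A *match* for $q$ in an interpretation is an assignment to all variables of $q$ that satisfies its atoms. We write $\mathsf{certCard}(q,\mathcal K)$ for the minimum number of matches in a model of $\mathcal K$. The problem COUNT asks whether this number equals a given integer.

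**Approximation.** We use data complexity. The query and the TBox, including its numbers, are fixed. The ABox uses only their predicates and has $n\ge1$ individuals. A function $\mathsf{est}$ on ABoxes has *ratio* $\rho(n)$ if

$$\mathsf{est}(\mathcal A)\le \mathsf{certCard}(q,\langle\mathcal T,\mathcal A\rangle)\le\rho(n)\cdot\mathsf{est}(\mathcal A)$$

for all $\mathcal A$ consistent with $\mathcal T$. The pair $(\mathcal T,q)$ is *NP-hard to approximate within* $\rho$ if the existence of such a function computable in polynomial time implies P = NP.

A *counting rewriting* counts the answers to finitely many fixed first-order queries over $\mathcal A$, and combines the results using sums, maxima and constant factors. It can be evaluated in LOGSPACE.

**Query Shape.** The *Gaifman graph* $G$ of $q$ has the variables as vertices, and an edge for each pair of variables that are the arguments of a role atom. An atom $P(x,x)$ gives a loop, which counts as an odd cycle. We apply graph terminology to $q$ through $G$. A query is *linear* if $G$ has maximum degree at most two. A connected query is *rooted* if it contains an individual.

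For a set $C$ of vertices, $N(C)$ is the set of vertices outside $C$ that have a neighbour in $C$.

**Definition 1.** Let $G$ be connected and bipartite. A *split* of $G$ is a pair $(C,D)$ such that:

- $C$ is a non-empty connected set of vertices;
- $N(C)$ lies on one side of the bipartition;
- $D$ is a connected component of $G-(C\cup N(C))$.

Thus $\emptyset\ne N(D)\subseteq N(C)$. The split is *dominated* if some $u\in N(D)$ is adjacent to every vertex of $D$ that has a neighbour in $N(D)$. We call $G$ *tame* if all its splits are dominated.

Trees are tame, because their splits have $|N(D)|=1$. Complete bipartite graphs, including the square, are tame because their splits have $|D|=1$. Even cycles of length at least six are not tame, as one sees by taking a single vertex for $C$.

**Theorem 1.** *For every $\textit{DL-Lite}_{core}^{\mathcal H\mathcal N^-}$ TBox and connected CQ, there is a counting rewriting of ratio $O(n)$. Its ratio is $O(1)$ if the query is rooted. For unrooted queries with a given connected Gaifman graph $G$, the following holds.*

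1. *If $G$ is non-bipartite or tame, the ratio is $O(1)$ for every such query and every $\textit{DL-Lite}_{core}^{\mathcal H^-\mathcal N^-}$ TBox. Otherwise, some such query with some $\textit{DL-Lite}_{pos}$ TBox is NP-hard to approximate within $n^{1-\varepsilon}$, for all $\varepsilon>0$.*
2. *If $G$ is non-bipartite or a tree, the ratio is $O(1)$ for every such query and every $\textit{DL-Lite}_{core}^{\mathcal H\mathcal N^-}$ TBox. Otherwise, some such query with some $\textit{DL-Lite}_{pos}^{\mathcal H}$ TBox is NP-hard to approximate within $n^{1-\varepsilon}$, for all $\varepsilon>0$.*

*The constants depend on the query and the TBox.*

The lower bounds are Propositions 2 and 3. The upper bounds are Proposition 11.

## 3 Related Work

Kostylev and Reutter [2015] proved coNP-hardness in data complexity using a disconnected query. Our first two reductions borrow their idea of treating existential witnesses as colours. Nikolaou et al. [2019] obtained rewritings for rooted queries under bag semantics. Besides the results recalled above, Calvanese et al. [2020a] proved coNP-hardness for connected acyclic queries, using both branching and role inclusions. They later made their rewriting succinct in the numbers of the TBox [2020b].

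Bienvenu, Manière and Thomazo [2020] showed that counting all matches of a rooted query is $\mathrm{TC}^0$-complete for $\textit{DL-Lite}_{core}$ and coNP-complete for $\textit{DL-Lite}_{\mathcal R}$. They went on to study atomic queries [2021] and combined complexity [2022]. Manière and Przybyłko [2025] describe the set of counts that an atomic query takes over all models. These works concern exact values or thresholds. We know of no published approximation bounds under count semantics.

Two ingredients of Section 5 come from this literature. Lemma 7 relaxes the injectivity argument used for rooted queries by Nikolaou et al. [2019], Calvanese et al. [2020a] and Bienvenu et al. [2020]. Merging anonymous elements by type was used to shrink countermodels by Kostylev and Reutter [2015] and Bienvenu et al. [2020].

## 4 Intractability and Inapproximability

We use two published hardness results.

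- **Colouring** [Zuckerman, 2007, derandomizing Feige and Kilian, 1998]. For every $\varepsilon>0$, it is NP-hard to approximate the chromatic number $\chi(H)$ of a graph $H=(V,E)$ within $|V|^{1-\varepsilon}$.
- **The PCP theorem** [Arora et al., 1998]. For some $\theta<1$, it is NP-hard to distinguish satisfiable 3CNF formulas from those in which no assignment satisfies more than a fraction $\theta$ of the clauses.

### 4.1 Cyclic Queries

**Proposition 2.** *Let $G$ be connected, bipartite and not tame. There are a $\textit{DL-Lite}_{pos}$ TBox $\mathcal T$ and an unrooted CQ $q$ with Gaifman graph $G$ such that $(\mathcal T,q)$ is NP-hard to approximate within $n^{1-\varepsilon}$, for all $\varepsilon>0$.*

*Proof.* Let $(C,D)$ be a split that is not dominated, and let $S=N(D)$. Name the sides of $G$ as $X$ and $Y$, with $S\subseteq Y$. For $s\in S$, let the *trace* $\mathsf{tr}(s)$ be the set of neighbours of $s$ in $D$. Choose representatives $s_1,\dots,s_r\in S$ of the distinct inclusion-maximal traces. As the split is not dominated, $r\ge2$. In particular, $D$ contains an edge.

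*Query and TBox.* For every edge $\{x,y\}$ with $x\in X$ and $y\in Y$, the query has the atom

$$P_x(y,x)\ \text{ if } x\in D,\qquad R(y,x)\ \text{ if } x\notin D,\ y\in S,\qquad U(x,y)\ \text{ otherwise.}$$

It also has the atom $A_y(y)$ for each $y\in D\cap Y$. The TBox consists of

$$\mathsf{Vert}\sqsubseteq\exists R,\quad \exists R^-\sqsubseteq\exists R,\quad \exists R^-\sqsubseteq\exists U,\quad \exists R^-\sqsubseteq\exists P_x,\quad \exists R^-\sqsubseteq A_y,$$

for $x\in D\cap X$ and $y\in D\cap Y$.

*ABox.* Given $H=(V,E)$, name its vertices by bit strings of length $\lceil\log_2|V|\rceil$. Let $\Phi$ be the set of functions $V\to\{2,\dots,r\}$ that depend on at most $r-2$ bit positions. Any $r-1$ distinct strings can be told apart using at most $r-2$ positions. So every set of $r-1$ vertices is mapped bijectively by some member of $\Phi$.

The ABox contains $\mathsf{Vert}(v)$ for all $v\in V$. For each $\gamma=(v,\varphi)\in V\times\Phi$, it has a new individual $z^\gamma$ for each $z\in D$, and the following facts:

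- the copies on these individuals of all atoms of $q$ inside $D$;
- $P_x(v,x^\gamma)$ for $x\in\mathsf{tr}(s_1)$;
- $P_x(w,x^\gamma)$ for each neighbour $w$ of $v$ and each $x\in\mathsf{tr}(s_{\varphi(w)})$.

There are $n=O(|V|\log^{r}|V|)$ individuals. By the hardness of colouring, it suffices to prove

$$\frac{\chi(H)}{r-1}\le\mathsf{certCard}(q,\mathcal K)\le\chi(H).\tag{1}$$

*Lower bound.* In any model, choose an $R$-successor $f(v)$ for each $v\in V$. Each $c\in f(V)$ yields a match as follows. Send $S\cup(D\cap Y)$ to $c$, and each $x\in D\cap X$ to a $P_x$-successor of $c$. Send the rest of $X$ to an $R$-successor $d$ of $c$, and the rest of $Y$ to a $U$-successor of $d$.

Call $v$ *bad* if it has $r-1$ neighbours with the same $f$-value as $v$. A bad vertex yields a further match. Choose $\varphi\in\Phi$ and number these neighbours $w_2,\dots,w_r$ so that $\varphi(w_i)=i$. Put $w_1=v$. Send $D$ to its copy for $(v,\varphi)$, and each $s\in S$ to some $w_i$ with $\mathsf{tr}(s)\subseteq\mathsf{tr}(s_i)$. Send the rest of $X$ to $f(v)$, and the rest of $Y$ to a $U$-successor of $f(v)$.

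All these matches differ on $(s_1,s_2)$. So if $b$ vertices are bad, there are at least $|f(V)|+b$ matches. After the bad vertices are removed, each class of $f$ induces a graph of maximum degree at most $r-2$. Hence $\chi(H)\le(r-1)|f(V)|+b$.

*Upper bound.* Let $f$ be an optimal proper colouring whose colours are new elements. Add $R(v,f(v))$ to the ABox for all $v$. Give each colour all the concepts $A_y$ and a loop for every role. The result is a model.

Since $D$ is connected, the atoms inside it force a match to send $D$ either onto one of its copies, by $z\mapsto z^\gamma$, or to a single colour.

Suppose that $D$ goes to the copy for $(v,\varphi)$. Each $s\in S$ is the source of an $R$-atom and of a $P_x$-atom, so it goes to a vertex of $H$. The maximal traces are incomparable, so $s_1$ goes to $v$ and $s_2$ to a neighbour of $v$. All edges inside $C$ carry $U$, so $C$ goes to a single colour. Both $s_1$ and $s_2$ have an $R$-edge into $C$, which contradicts the properness of $f$.

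So $D$ goes to a colour $c$. The $P_x$-atoms then send $S$ to $c$, and the $R$- and $U$-atoms send all other variables to $c$. There are exactly $\chi(H)$ matches. $\square$

**Example 1.** For the hexagon, the construction gives the connected linear query

$$q()\leftarrow R(s_1,x),\,R(s_2,x),\,P_1(s_1,x_1),\,P_1(y,x_1),\,P_2(s_2,x_2),\,P_2(y,x_2),\,A(y).$$

The role $U$ is unused, which leaves five axioms. Here $r=2$, so (1) says that the certain count is exactly $\chi(H)$.

This locates the gap in the proof sketch of [Calvanese et al., 2020a, Proposition 1]. That sketch identifies elements of the canonical model so as to minimize the image of the existing matches, and asserts that some optimal identification creates no new match. In this example, the existing matches use only anonymous elements, so they can all be collapsed into one. If $H$ has an edge, every such collapse creates new matches. $\triangleleft$

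With role inclusions, one anonymous edge can satisfy atoms with different roles. Any cycle in a bipartite query is then enough.

**Proposition 3.** *Let $q$ be an unrooted CQ that is connected, bipartite and cyclic, and in which no role name occurs twice. There is a $\textit{DL-Lite}_{pos}^{\mathcal H}$ TBox $\mathcal T$ such that $(\mathcal T,q)$ is NP-hard to approximate within $n^{1-\varepsilon}$, for all $\varepsilon>0$.*

*Proof.* Let $X,Y$ be the sides of $G$. Using inverses, write every role atom as $Q(x,y)$ with $x\in X$ and $y\in Y$. Fix a cycle $x_0,y_1,x_1,\dots,y_\ell,x_0$ with $x_0\in X$ and $\ell\ge2$. Let $D$ be the component of $G-x_0$ that contains the rest of the cycle.

With fresh names $\mathsf{Vert}$, $R$ and $U$, the TBox contains:

- $\mathsf{Vert}\sqsubseteq\exists R$ and $\exists R^-\sqsubseteq\exists U$;
- $U\sqsubseteq Q$ for every atom $Q(x,y)$;
- $R^-\sqsubseteq Q$ for every atom $Q(x_0,y)$ with $y\in D$;
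- $\mathsf{Vert}\sqsubseteq A$, $\exists U\sqsubseteq A$ and $\exists U^-\sqsubseteq A$ for every concept name $A$ of $q$.

Given $H=(V,E)$, the ABox has $V$ as its individuals, all in $\mathsf{Vert}$. The role of each atom inside $D$ is populated with:

- the adjacency relation of $H$, if the atom lies on $\{y_1,x_1\}$;
- the identity on $V$, if it lies on another edge of the cycle;
- $V\times V$, otherwise.

We show that the certain count is $\chi(H)$.

In any model, choose an $R$-successor $f(v)$ for each $v$, and a $U$-successor $c'$ for each $c\in f(V)$. Sending $X$ to $c$ and $Y$ to $c'$ is a match. If $\{v,w\}\in E$ and $f(v)=f(w)=c$, we get another match by moving $y_1$ to $v$ and the rest of $D$ to $w$. So the number of matches is at least $|f(V)|$ plus the number of monochromatic edges. This is at least $\chi(H)$, since each monochromatic edge can be repaired with one new colour.

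Conversely, let $f$ be an optimal proper colouring. Use new elements $c,c'$ for each colour, add $R(v,f(v))$ and $U(c,c')$, and close under the remaining axioms. Any match in this model sends $x_0$ to a colour $c$. It sends the other variables outside $D$ to $c$ or $c'$ according to their side.

The connected set $D$ goes either into $V$ or into one pair $\{d,d'\}$. In the first case, $y_1$ and $y_\ell$ go to adjacent vertices of colour $c$, which is impossible. In the second case, the edge $\{x_0,y_1\}$ forces $d=c$. There is therefore one match per colour. $\square$

### 4.2 Path Queries

Each path query has a constant-ratio rewriting by Theorem 1. The next result shows that the constant cannot be uniform. In the reduction, one match can meet the requirements of $m$ individuals, but sharing matches on this scale requires a satisfying assignment.

**Proposition 4.** *For every constant $\rho\ge1$, there are a $\textit{DL-Lite}_{pos}$ TBox $\mathcal T$ and an unrooted CQ $q$, whose Gaifman graph is a path, such that $(\mathcal T,q)$ is NP-hard to approximate within $\rho$.*

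*Proof.* Fix integers $m>6\rho$ and $t$ with $\theta^t\le1/(2m)$.

*A gap problem.* We start with a standard product construction in the style of Feige et al. [1996]. Given a 3CNF formula, let $V$ be the set of $t$-tuples of its clauses. Let $\Lambda=(\{1,2,3\}\times\{+,-\})^t$.

A value $c\in\Lambda$ selects a literal position and a sign in each clause of a tuple $v\in V$. It is *admissible* for $v$ if each selected literal has the selected sign. Two admissible pairs $(v,c)$ and $(w,d)$ *clash* if they select complementary literals in the same coordinate. Note that this implies $c\ne d$. A partial map $V\to\Lambda$ is *consistent* if its values are admissible and it has no clash.

A satisfiable formula has a total consistent map. Now suppose that at most a fraction $\theta$ of the clauses can be satisfied. In each coordinate, the literals selected by a consistent map can be made true simultaneously. So the domain of the map has size at most $\theta^t|V|\le|V|/(2m)$.

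From now on we identify $\Lambda$ with the additive group $\mathbb Z_{6^t}$.

*Query.* We use concept names $L_{i,c}$, called *labels*, for $1\le i<m$ and $c\in\Lambda\cup\{*\}$. A *test* is a tuple $\pi=(i,j,c,d)$ with $1\le i<j\le m$, $c\in\Lambda$ and $d\in(\Lambda\cup\{*\})\setminus\{c\}$. Its *block* is the following path query, on variables of its own:

$$\beta_\pi=L_{i,c}(y_\pi),\ u\Rightarrow y_\pi,\ E_\pi(u,e),\ E_\pi(a,e),\ E'_\pi(a,e'),\ E'_\pi(u',e'),\ u'\Rightarrow y'_\pi,\ L_{i,d}(y'_\pi).$$

Here $\Rightarrow$ abbreviates a directed path with roles $R_i,\dots,R_{j-1}$ and fresh inner variables. Number the tests $1,\dots,p$. The body of $q$ is

$$\bigwedge_{\pi=1}^{p}\big(\beta_\pi\wedge \mathsf{Hub}(y'_\pi,h_\pi)\wedge \mathsf{Hub}(y_{\pi+1},h_\pi)\big)\ \wedge\ F(y_{p+1},x_1)\ \wedge\ \bigwedge_{i=1}^{m}R_i(x_i,x_{i+1}).$$

Its Gaifman graph is a path. We call a match for the last $m$ atoms a *chain*.

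*TBox.* The TBox has the following axioms, for all indices for which the symbols are defined:

$$\begin{gathered}
\mathsf{Tok}_i\sqsubseteq\exists R_i,\qquad \exists R_i^-\sqsubseteq\exists R_{i+1},\qquad \exists R_{i+1}\sqsubseteq\exists R_i^-,\\
\exists R_i\sqsubseteq\exists E_\pi,\qquad \exists R_i\sqsubseteq\exists E'_\pi,\qquad \exists R_1\sqsubseteq\exists F^-,\\
\exists F\sqsubseteq\exists\mathsf{Hub},\qquad \exists F\sqsubseteq\exists R_i,\qquad \exists F\sqsubseteq L_{i,c}.
\end{gathered}$$

Let $b$ satisfy $\exists F$ in a model. Every block has a match with both ends at $b$: use the same path twice and give $u,a,u'$ the same value. Since the first element of a chain has an $F$-predecessor, *every chain extends to a match for $q$*.

*ABox.* A *token of level $i$* is a triple $(i,v,\lambda)$ with $1\le i\le m$, $v\in V$ and $\lambda\in\Lambda^m$. There are $M=m|V||\Lambda|^m$ tokens. The *nodes* are the tokens and further individuals $z_1,\dots,z_m,o$. For a test $\pi=(i,j,c,d)$, define a set $W_\pi$ of pairs of nodes:

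- if $d\in\Lambda$, it consists of the pairs $((i,v,\lambda),(i,w,\lambda))$ such that $(v,c-\lambda_i)$ and $(w,d-\lambda_i)$ clash;
- if $d=*$, it consists of the pairs $((i,v,\lambda),z_i)$ such that $c-\lambda_i$ is not admissible for $v$.

The ABox, which has polynomial size, contains:

- $\mathsf{Tok}_j(b)$ and $L_{i,\lambda_i}(b)$, for each token $b=(j,v,\lambda)$ and all $i<j$;
- $L_{i,*}(z_j)$ for $i<j\le m$;
- $R_i(z_i,z_{i+1})$ and $R_i(o,o)$ for $i\le m$, where $z_{m+1}=o$, and $F(o,o)$;
- $\mathsf{Hub}(b,o)$, $E_\pi(b,b)$ and $E'_\pi(b,b)$, for each node $b$ and test $\pi$;
- for each $\pi$ and $(b,b')\in W_\pi$, the facts $E_\pi(a,b)$ and $E'_\pi(a,b')$ for $M$ new individuals $a$.

*The satisfiable case.* Let $\sigma$ be a total consistent map. For each $v\in V$ and $\kappa\in\Lambda^m$, add a chain $(b_1,\dots,b_m,o)$. Here $b_i=(i,v,\lambda)$, where $\lambda$ is obtained from $\kappa$ by subtracting $\sigma(v)$ in coordinate $i$. Every token lies on exactly one of these chains. Give $o$ all labels, and an $F$-edge to the first element of every chain. This is a model with $M/m+2$ chains.

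Consider a match for a block $\beta_\pi$ in this model, with $\pi=(i,j,c,d)$. The variables $u,u'$ go to nodes, since only nodes have $R_i$-successors. These nodes are equal or form a pair in $W_\pi$.

The second alternative is impossible. For a token $(i,v,\lambda)$, the token in position $j$ of its chain has $\lambda_i+\sigma(v)$ in coordinate $i$. The label atoms and the definition of $W_\pi$ would thus exhibit a clash or an inadmissible value of $\sigma$.

In the first alternative, $y_\pi$ and $y'_\pi$ go to the same node, which carries both $L_{i,c}$ and $L_{i,d}$. This node must be $o$, and then the whole block goes to $o$. Hence each chain extends to exactly one match, and the certain count is at most $M/m+2\le3M/m$.

*The unsatisfiable case.* Take any model. Say that $b$ *sees* $b'$ at levels $(i,j)$ if there is a path with roles $R_i,\dots,R_{j-1}$ from $b$ to $b'$.

Suppose that, for some test $\pi=(i,j,c,d)$ and pair $(b,b')\in W_\pi$, the nodes $b$ and $b'$ see at levels $(i,j)$ nodes labelled $L_{i,c}$ and $L_{i,d}$ respectively. Then $\beta_\pi$ has $M$ matches whose ends are nodes, one for each choice of $a$. Each extends to a match for $q$: match the other blocks with both ends at $o$, and send all remaining variables to $o$. So $q$ has at least $M$ matches.

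Otherwise, fix $i<j$ and $\lambda$. Whenever $(i,v,\lambda)$ sees at levels $(i,j)$ some token $(j,w,\lambda')$, choose one and put $\sigma(v)=\lambda'_i-\lambda_i$. These values are admissible, because $z_i$ sees $z_j$. They do not clash, because clashing values are distinct and are therefore covered by a test. So $\sigma$ is defined on at most $|V|/(2m)$ tuples.

Summing over $i$, $j$ and $\lambda$, at most $M/2$ tokens see a token of higher level in this way. Every token of level $i$ occupies position $i$ of some chain. Two of the remaining tokens cannot do so on the same chain, since one would see the other. There are thus at least $M/2$ chains, and hence at least $M/2$ matches.

The certain counts in the two cases differ by a factor of at least $m/6>\rho$. $\square$

**Corollary 5.** *For some fixed $\textit{DL-Lite}_{pos}$ TBox and fixed connected, acyclic, linear CQ, deciding whether the certain count is at least a given integer is coNP-hard, and COUNT is NP-hard. So Proposition 1 of [Calvanese et al., 2020a] is false unless P = NP.*

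*Proof.* The first claim follows from the gap just proved. In every model, $o$, $z_1$ and the tokens of level 1 start distinct chains. The certain count is therefore exactly $M/m+2$ in the satisfiable case, and larger in the other case. $\square$

## 5 Approximate Rewritability

Throughout this section, $q$ is connected and has $k$ variables. We first dispose of number restrictions.

**Lemma 6.** *Let $\mathcal T$ be a $\textit{DL-Lite}_{core}^{\mathcal H\mathcal N^-}$ TBox whose numbers are at most $m$, with $m\geq1$. Obtain $\mathcal T_1$ by replacing them all with 1. Then*

$$\mathsf{certCard}(q,\langle\mathcal T_1,\mathcal A\rangle)\le\mathsf{certCard}(q,\langle\mathcal T,\mathcal A\rangle)\le m^k\,\mathsf{certCard}(q,\langle\mathcal T_1,\mathcal A\rangle).$$

*Proof.* Every model of $\mathcal T$ is a model of $\mathcal T_1$. Conversely, take a model of $\langle\mathcal T_1,\mathcal A\rangle$ and replace each element with $m$ copies, one of which is the original. Let an atom hold on copies exactly when it holds on their originals. Basic concepts and role inclusions are preserved, and each successor gives $m$ successors. We obtain a model of $\langle\mathcal T,\mathcal A\rangle$. Each of its matches projects to an old match, and each old match has at most $m^k$ preimages. $\square$

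Until Proposition 11, we assume that $\mathcal T$ is in $\textit{DL-Lite}_{core}^{\mathcal H}$.

### 5.1 The Canonical Model and its Quotients

We build $\mathcal I_{can}$ by chasing $\mathcal A$ with the positive axioms. If $d$ satisfies $B$ and $B\sqsubseteq\exists R$ is an axiom, we add a child $dR$ and the atom $R(d,dR)$, whether or not $d$ already has an $R$-successor. The elements are thus the words $aw$, with $a$ an individual and $w$ a sequence of roles. They are *anonymous* when $w$ is non-empty.

As usual, $\mathcal I_{can}$ is a model of $\mathcal K$, and it maps into every model by a homomorphism that fixes the individuals. The construction has these further properties:

- The edges with an anonymous endpoint form a forest.
- The basic concepts of an anonymous element depend only on its last letter.
- The tree below an element depends only on the basic concepts of that element.
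- Concept and role atoms on individuals, and their basic concepts, are definable over $\mathcal A$ by first-order formulas of quantifier rank at most one.
- Under the restriction $\mathcal H^-$, each edge with an anonymous endpoint carries exactly one role atom.

A match is *grounded* if some term of $q$ takes an individual as its value. Let $g$ be the number of grounded matches in $\mathcal I_{can}$.

**Lemma 7.** *The number $g$ is a sum of answer counts of fixed first-order queries over $\mathcal A$. Moreover, $g\le c_1\,\mathsf{certCard}(q,\mathcal K)$ for a constant $c_1$.*

*Proof.* A grounded match sends each variable $x$ to some $a_xw_x$ with $|w_x|\le k$. Call $(w_x)_x$ its *pattern*, and let $c_1$ bound the number of patterns.

For a fixed pattern, the tuples $(a_x)_x$ that give a match are first-order definable. Indeed, the existence of $a_xw_x$ depends on the basic concepts of $a_x$. An atom with an anonymous argument imposes only a condition on the words and equality of the roots. Atoms on individuals are definable as noted above.

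Let $h$ be a homomorphism from $\mathcal I_{can}$ to a model. A grounded match $\mu$ is determined by its pattern and by $h\circ\mu$. To recover $a_x$, follow a path of atoms from $x$ to the first term whose value is an individual. This individual is $a_x$, and $h$ fixes it. So $\mu\mapsto h\circ\mu$ is at most $c_1$-to-one. $\square$

There may be infinitely many ungrounded matches, and we reduce their number by merging. Let $\sim$ be an equivalence relation on individuals such that equivalent individuals satisfy the same basic concepts in $\mathcal I_{can}$. The quotient $\mathcal M_\sim$ identifies anonymous elements $aw$ and $bw'$ if $a\sim b$ and either

- $w=w'$, or
- both words have length at least $k$ and the same last letter.

Individuals are never identified. A *region* of a grounded match in $\mathcal M_\sim$ is a connected component of the subgraph of $G$ induced by the variables with anonymous values.

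**Lemma 8.** *Let $q$ be unrooted. Then $\mathcal M_\sim$ is a model of $\mathcal K$, and the following holds.*

1. *The number of ungrounded matches in $\mathcal M_\sim$ is at most a constant times the number of classes of $\sim$.*
2. *If $C$ is a region of a grounded match $\mu$, then $\mu(N(C))$ lies in one class. There are non-empty words $w_x$, for $x\in C$, with this property: for every individual $b$ with the basic concepts of that class, sending $N(C)$ to $b$ and each $x\in C$ to $bw_x$ satisfies in $\mathcal I_{can}$ all atoms with a variable in $C$.*
3. *At most $g$ grounded matches are constant on $N(C)$ for each of their regions $C$.*

*Proof.* Identified elements satisfy the same basic concepts, so the quotient preserves concept inclusions and disjointness. It also preserves role inclusions.

Each class has a bounded number of anonymous elements. These are adjacent only to each other and to the individuals of the class. Since $q$ is connected, this gives (1) and the first assertion of (2).

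The image of $aw$ with $|w|\ge k$ has distance at least $k$ from all individuals. A grounded match therefore uses only images with $|w|<k$. The atoms involving these are copied from the tree below any one member of the class, and that tree depends only on its basic concepts. This proves the rest of (2).

For (3), apply (2) to each region, taking for $b$ the value of $\mu$ on $N(C)$. This gives a grounded match in $\mathcal I_{can}$ whose image in the quotient is $\mu$. $\square$

### 5.2 Rewriting with a Constant Ratio

In the next two lemmas, $q$ is unrooted and has an ungrounded match in $\mathcal I_{can}$. We also assume that

$$G\text{ is a tree,}\quad\text{or}\quad G\text{ is tame and }\mathcal T\text{ satisfies }\mathcal H^-.\tag{$\star$}$$

**Lemma 9.** *Let $C$ be a region of a grounded match in $\mathcal M_\sim$. Then $N(C)$ is independent in $G$. Moreover, each component $D$ of $G-(C\cup N(C))$ has a neighbour $u_D\in N(D)$ with the following property: any atom between $s\in N(D)$ and $D$ remains an atom of $q$ when $s$ is replaced with $u_D$.*

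*Proof.* If $G$ is a tree, then $N(C)$ is independent and $|N(D)|=1$, which suffices.

In the other case, the ungrounded match sends $G$ into a forest whose edges carry one atom each. So every edge of $G$ carries one atom. Read a walk in $G$ as an element of the free group on the role names, with $P^{-1}$ for an edge traversed backwards. Every closed walk then reads as the identity, because its image is a closed walk in a forest.

By Lemma 8(2), a path through $C$ between two vertices of $N(C)$ also maps to a closed walk in such a forest. It too reads as the identity, and so it has even length. Hence $N(C)$ lies on one side, and $(C,D)$ is a split. Let $u_D$ be a vertex that dominates it.

Suppose that $s\in N(D)\setminus\{u_D\}$ is adjacent to $d\in D$. Close the walk $s,d,u_D$ by a path through $C$. It follows that $s,d,u_D$ reads as the identity. Its two edges therefore carry the same role towards $d$. $\square$

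Call an individual *active* if it occurs in a match in $\mathcal I_{can}$. There are at most $kg$ active individuals.

Write $a\equiv_r b$ if $a$ and $b$ satisfy the same constant-free first-order formulas of quantifier rank at most $r$ in $\mathcal A$. We use two standard facts [Libkin, 2004, Chapter 3]. First, the number of classes of $\equiv_r$ is bounded independently of $\mathcal A$. Second, if $a\equiv_{r+k}b$, then for every tuple $\mathbf a$ of length at most $k$ there is a tuple $\mathbf b$ such that $(a,\mathbf a)$ and $(b,\mathbf b)$ satisfy the same formulas of rank at most $r$.

**Lemma 10.** *Let $a\sim b$ hold if $a=b$, or if both are inactive and $a\equiv_{k^2+1}b$. Then no match in $\mathcal M_\sim$ uses an inactive individual.*

*Proof.* Suppose that $\mu$ is a match and that $\mu(x_0)$ is an inactive individual. Let $Z$ be the set of variables that $\mu$ sends to individuals. Let $C_1,\dots,C_p$ be its regions, where $p<k$, and put $r_j=k^2+1-jk\ge1$. We construct maps $\nu_0,\dots,\nu_p$ from $Z$ to individuals such that:

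- (a) $\nu_j$ satisfies in $\mathcal I_{can}$ all atoms inside $Z$, and $\nu_j(x_0)=\mu(x_0)$;
- (b) $\nu_j(x)\equiv_{r_j}\mu(x)$ for all $x\in Z$;
- (c) $\nu_j$ is constant on each of $N(C_1),\dots,N(C_j)$.

Take $\nu_0=\mu|_Z$. Given $\nu=\nu_{j-1}$, let $S=N(C_j)$. By (b) and Lemma 8(2), the members of $\nu(S)$ are pairwise $\equiv_{r_{j-1}}$-equivalent. Let $D$ range over the components of $G-(C_j\cup S)$, with $u_D$ as in Lemma 9. If $x_0\in S$, put $b=\nu(x_0)$. Otherwise $x_0$ lies in a component $D_0$, and we put $b=\nu(u_{D_0})$.

For each $D$, we have $b\equiv_{r_{j-1}}\nu(u_D)$. So there is a map $\nu_D$ on $(D\cap Z)\cup\{u_D\}$, with $\nu_D(u_D)=b$, that satisfies the same formulas of rank $r_j$ as the corresponding restriction of $\nu$. For $D_0$, take that restriction itself. Let $\nu_j$ send $S$ to $b$ and agree with $\nu_D$ on each $D\cap Z$.

Condition (b) holds by construction, and the value of $x_0$ is unchanged. Concept atoms are preserved by (b). Role atoms inside $D\cap Z$ are preserved by the choice of $\nu_D$. Those between $S$ and $D\cap Z$ follow from the atoms at $u_D$, by Lemma 9. There are no role atoms inside $S$. This proves (a).

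For (c), the map is constant on $S$, so let $i<j$. The region $C_i$ lies within one component $D$, and $N(C_i)\subseteq(D\cap Z)\cup N(D)$. Since $\nu_D$ preserves equalities, $\nu_j$ is constant on $N(C_i)\cap(D\cup\{u_D\})$. If $N(C_i)$ meets $N(D)$, then it contains $u_D$ by Lemma 9. The constant value is then $b$, which is also the value on all of $N(D)$. So (c) holds.

By (b), (c) and Lemma 8(2), the map $\nu_p$ extends over every region. We obtain a match in $\mathcal I_{can}$ that uses $\mu(x_0)$, a contradiction. $\square$

**Proposition 11.** *For every $\textit{DL-Lite}_{core}^{\mathcal H\mathcal N^-}$ TBox $\mathcal T$ and connected CQ $q$, there is a counting rewriting of ratio $O(n)$. Its ratio is $O(1)$ if $q$ is rooted, if $G$ is non-bipartite, or if $(\star)$ holds.*

*Proof.* By Lemma 6, we may replace $\mathcal T$ with $\mathcal T_1$. This preserves the restriction $\mathcal H^-$. Let $\delta$ be 1 if $q$ has a match in $\mathcal I_{can}$, and 0 otherwise. This is ordinary CQ entailment, so it is first-order definable over $\mathcal A$ [Calvanese et al., 2007]. Define

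$$\mathsf{est}(\mathcal A)=\max\{\delta,\ g/c_1\}.$$

By Lemma 7, this is a counting rewriting, and it does not exceed the certain count. If $\delta=0$, both are zero. Otherwise $\mathsf{est}(\mathcal A)\ge1$. It therefore suffices to find a model with $O(g+n)$ matches in general, and with $O(g+1)$ matches in the listed cases.

If all matches in $\mathcal I_{can}$ are grounded, that model has $g$ matches. This covers rooted queries. It also covers non-bipartite queries, which cannot map into a forest.

Otherwise $q$ is unrooted and has an ungrounded match. Taking equality for $\sim$ in Lemma 8 gives a model with at most $g+O(n)$ matches.

If $(\star)$ holds, take instead the relation of Lemma 10. It has at most $kg+O(1)$ classes, so there are $O(g+1)$ ungrounded matches. A grounded match uses only active individuals, whose classes are singletons. By Lemma 8(2), it is constant on $N(C)$ for each region $C$. By Lemma 8(3), there are at most $g$ such matches. $\square$

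## 6 Conclusion and Perspectives

Table 1 collects the results. For connected shapes, and unless P = NP, a counting rewriting achieves a constant ratio whenever polynomial-time algorithms can do so for all queries of that shape and all TBoxes of the logic. On the other shapes, the exponent of its linear ratio cannot be lowered.

| Shape of the connected query | $\textit{DL-Lite}_{pos}$ to $\textit{DL-Lite}_{core}^{\mathcal H^-\mathcal N^-}$ | $\textit{DL-Lite}_{pos}^{\mathcal H}$ to $\textit{DL-Lite}_{core}^{\mathcal H\mathcal N^-}$ |
|---|---|---|
| Rooted, or non-bipartite | $O(1)$ | $O(1)$ |
| Unrooted tree | $O(1)$, no uniform constant | $O(1)$, no uniform constant |
| Unrooted, tame, cyclic (e.g. the square) | $O(1)$ | $\approx n$ |
| Unrooted, bipartite, not tame (e.g. the hexagon) | $\approx n$ | $\approx n$ |

*Table 1: Worst-case approximation ratios, assuming P ≠ NP. The entry $\approx n$ means that $O(n)$ is always achievable, while each shape in the row has a query and TBox for which no ratio $n^{1-\varepsilon}$ is.*

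The classification does not cover disconnected queries, whose components cannot be estimated separately. Take the axioms $\mathsf{Vert}\sqsubseteq\exists R$ and $\exists R^-\sqsubseteq A$, and $n$ instances of $\mathsf{Vert}$. The queries $R(x,y),R(z,y)$ and $A(u)$ have certain counts $n$ and 1, but their conjunction has certain count $n^2$ by the Cauchy–Schwarz inequality.

Two further questions remain open. One is to classify individual pairs $(\mathcal T,q)$ within the hard shapes. The other is to determine how the best constant for a path query grows with the query and the TBox.
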